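# Exact Density Evolution for Regular LDPC Codes on the AWGN Channel: One Non-Gaussian Limit at Every SNR Above Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper finds the asymptotic shape of the log-likelihood ratio (LLR) distributions of the non-saturating sum-product decoder under exact density evolution (DE). The setting is the additive white Gaussian noise (AWGN) channel and $(d_v,d_c)$-regular low-density parity-check (LDPC) codes with $3\le d_v<d_c$.

At every signal-to-noise ratio (SNR) above the decoding threshold, the standardized LLRs converge to a non-Gaussian law that depends only on the two degrees. Asymptotically, each iteration multiplies the mean by $d_v-1$ and the variance by an SNR-independent constant $\gamma^2$, with $1<\gamma^2<d_v-1$. The "small value terms" in the recursion for the mean are eventually negative, and their magnitude grows at the exponential rate $\gamma$. The results concern DE, and not finite graphs with cycles.

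**Index Terms**—LDPC code, sum-product decoding, density evolution, error floor, Gaussian approximation, log-concavity, noise sensitivity.

## I. Introduction

The error floors of low-density parity-check (LDPC) codes [1] are commonly traced to trapping sets [2]. Whether a decoder escapes from such a set depends on a race between the wrong messages inside it and the correct messages arriving from outside. Models of this race take the outside messages from density evolution (DE). They therefore need the distribution of the log-likelihood ratios (LLRs) after many iterations.

Sun [3] observed that the mean check-node output is multiplied by $d_v-1$ at each iteration, up to "small value terms." Butler and Siegel [4] bounded those terms within the consistent Gaussian approximation [5], in which the variance is twice the mean. They showed that above an explicit signal-to-noise ratio (SNR) the terms are eventually positive. They left the behavior of the variance unresolved. We ask what these terms, the variance, and the shape of the distribution are when no approximation is made.

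Xie and Li [6] examined the accuracy of the Gaussian approximation, and Vatta *et al.* [7] sharpened the estimates used within it. For exact DE, the error probability is known to fall doubly exponentially [8]. That describes a remote tail of the distribution. We know of no earlier result identifying the growth rate of the variance or the limiting shape under exact DE.

For large positive inputs a check node nearly takes a minimum, so DE resembles the recursion for a directed polymer on a hierarchical diamond lattice. Derrida and Griffiths [9] proposed a scaling limit for that recursion. Monthus and Garel [10] computed its exponents numerically and related them by saddle-point arguments. Lacoin and Moreno [11] proved variance lower bounds for a site-disorder version when the number of branches is at most the number of segments. Codes of positive design rate correspond to the opposite case, in which the polymer also has a phase with bounded fluctuations.

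Herein we treat regular codes with $3\le d_v<d_c$ on the additive white Gaussian noise (AWGN) channel. We prove that exact DE has the same non-Gaussian scaling limit at every SNR above the threshold (Theorem 11), and we identify the small value terms (Corollary 12).

The main difficulty is that, near the threshold, the decoder spends arbitrarily many iterations with densities over whose shape we have no control. We show that log-concavity nevertheless emerges. First, the symmetry of LLR densities forces the fluctuations to grow. Second, the output forgets the early iterations, a form of noise sensitivity [12], and this makes its survival function asymptotically log-concave. Third, a switching argument in the style of Karlin and McGregor [13] passes log-concavity from the survival function to the density.

## II. Preliminaries

**Assumption 1.** The ensemble is $(d_v,d_c)$-regular with $3\le d_v<d_c$. We write $s=d_v-1$, $b=d_c-1$ and $N=sb$.

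**Assumption 2.** The all-zero codeword is sent over the AWGN channel. Thus each channel LLR $\lambda$ is Gaussian with mean $m_\lambda$ and variance $2m_\lambda$.

The check-node operation is
$$x\boxplus y=2\tanh^{-1}\!\left(\tanh\tfrac x2\tanh\tfrac y2\right)=-\ln(e^{-x}+e^{-y})+\ln(1+e^{-x-y}).\tag{1}$$
Exact DE is the recursion $V_0=\lambda$,
$$U_{l+1}=V_{l,1}\boxplus\cdots\boxplus V_{l,b},\qquad V_{l+1}=\lambda+\sum_{i=1}^sU_{l+1,i},$$
where extra subscripts denote independent copies. Unrolled, $V_k$ is the root of a tree with $N^{k-l}$ copies of $V_l$ at *level* $l$. Let $\mu_l$, $m_l$ and $\sigma_l^2$ be the law, mean and variance of $V_l$. Both $U_l$ and $V_l$ are *symmetric*, meaning that $E\varphi(-V)=E[e^{-V}\varphi(V)]$ [14].

**Assumption 3.** The SNR is above the decoding threshold, so that $B_l=Ee^{-V_l/2}\to0$.

Positive constants $c,C$ may change from line to line. They may depend on the degrees and the SNR, but not on the iteration. A law $\nu$ has mean $m(\nu)$ and standard deviation $\sigma(\nu)$, and it is *standardized* if these are $0$ and $1$. For independent $X_{ij}\sim\nu$, define
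$$\mathcal R\nu=\text{law of }\sum_{i=1}^s\min_{j\le b}X_{ij}.$$

We use three standard tools.

*Log-concavity* [15], [16]. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\mathcal R$ preserves laws with log-concave densities. The set $\mathcal K$ of standardized log-concave laws is weakly compact. Its densities $f$ are at most $1$, have uniformly exponential tails, and satisfy $f\ge c\min(F,1-F)$, where $F$ is the distribution function. Weak convergence in $\mathcal K$ gives locally uniform convergence of the densities inside the support of the limit. A log-concave $X$ satisfies $\|X\|_r\le C_r\|X\|_1$.

*Hypercontractivity* [17]. A function $G$ of independent standard Gaussians, with square-integrable gradient, satisfies
$$\operatorname{Var}G\le\int_0^1\sum_i\|\partial_iG\|_{1+u}^2\,du.\tag{2}$$

*Reliability functions* [18]. Put $\Psi(u)=1-(1-u)^b$ and $\Phi(u)=\Psi(u)^s$. Then $\Phi$ has exactly one fixed point $p_c$ in $(0,1)$, and $\Phi'(p_c)>1$. Its iterates tend to $0$ from any point below $p_c$ and to $1$ from any point above.

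## III. Analysis Using Exact DE without Saturation

Lemmas 1–6 give growth and compactness. Lemmas 7–9 show that every limit law is log-concave, and Lemma 10 shows that only one such limit is possible. Write $\operatorname{smin}(x)=-\ln\sum_je^{-x_j}$, which lies within $\ln b$ of $\min_jx_j$.

**Lemma 1.** *If $u=x_1\boxplus\cdots\boxplus x_b$, then $|u|\le\min_j|x_j|$, $\sum_j|\partial u/\partial x_j|\le1$, and*
$$0\le u-\operatorname{smin}(x)\le\sum_j\ln(1+e^{-x_j}).\tag{3}$$
*Moreover, $B_l\le Ce^{-cs^l}$, $m_l\ge cs^l-C$, and*
$$V_{l+1}=\sum_{i}\min_{j}V_{l,ij}+e_l,\qquad\sup_l\|e_l\|_r<\infty\ \text{ for every }r.\tag{4}$$

*Proof:* The first bound is clear from (1). The second follows from $\partial_x(x\boxplus y)=\sinh y/(\cosh x+\cosh y)$ and associativity.

Put $t_j=e^{-x_j}$. Then $e^{-u}=A_1/A_0$, where $A_1$ and $A_0$ are the sums of the odd and even elementary symmetric polynomials in the $t_j$. Now (3) follows from $\sum t_j\le A_1\le A_0\sum t_j$ and $A_0\le\prod(1+t_j)$.

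By (3), $B_{l+1}\le(bB_l)^s$. This gives the bound on $B_l$, as in [8], and Jensen's inequality gives the bound on $m_l$. Finally, $\ln^r(1+t)\le C_r\sqrt t$ gives (4). ∎

The next lemma uses the sublinear-variance idea of [19]; see also [17].

**Lemma 2.** *Let $\xi=\sum_iU_{l,i}$. For smooth Lipschitz $h$,*
$$\operatorname{Var}h(\xi)\le C\,\frac{s^l}{l}\,E\,h'(\xi)^2 .$$
*In particular, $m_l/\sigma_l\to\infty$.*

*Proof:* For a channel LLR $\lambda_i$ at depth $d$, put $p_i=|\partial\xi/\partial\lambda_i|$. By Lemma 1, $p_i\le1$, and the $N^d$ values at this depth sum to at most $s^d$. Symmetry of the tree gives $E[p_i\mid\xi]\le b^{-d}$. Hence $\|h'(\xi)p_i\|_{1+u}^2\le b^{-2d/(1+u)}Eh'(\xi)^2$. Apply (2), noting that
$$N^d\int_0^1b^{-2d/(1+u)}\,du\le\frac{2s^d}{d\ln b},\tag{5}$$
and sum over $1\le d\le l$. ∎

To measure the spread of $V_l$, fix $p<p_c<p'$ such that
$$N\Psi(p)^{s-1}>1,\qquad\Psi(p)^s+s\Psi(p)^{s-1}\big(\Psi(p')-\Psi(p)\big)>p'.\tag{6}$$
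At $p=p_c$ the first inequality holds because $\Psi(p_c)\le bp_c$. The second holds there for $p'$ slightly above $p_c$, because $\Phi'(p_c)>1$. We then decrease $p$ slightly.

Let $q_l$ be the quantile function of $V_l$, and put
$$a_l=q_l(p),\qquad L_l=E(a_l-V_l)_+ .$$
By (4), $E(sa_l-V_{l+1})_+\le NL_l+C$ and $P(V_{l+1}\le sa_l+C)\ge\Phi(p)/2$. Markov's inequality therefore gives
$$-C(L_l+1)\le a_{l+1}-sa_l\le C(L_{l+1}+1).\tag{7}$$

**Lemma 3.**

*(a) The sequence $L_l$ is unbounded.*

*(b) Let $X_0,X_1,\dots$ take values in $(-\infty,\infty]$, with laws that evolve by $\mathcal R$. Suppose that $E(X_l)_-\le K$ and $P(X_l\le K)\ge p$ for all $l$. Then $X_l\ge0$ almost surely and $P(X_l=0)\ge p_c$ for all $l$.*

*Proof:* We show that a uniform exponential moment bound improves itself, in the spirit of Gehring's lemma.

For (a), suppose $L_l$ is bounded. By (7), $a_l=ws^l+O(1)$ for some $w$. Also $w>0$, because $p\le e^{a_l/2}B_l$. Put
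$$X_l=V_l-ws^l,\quad X_l^*=|V_l|-ws^l,\quad Y_l=U_{l+1}-ws^l,\quad Y_l^*=|U_{l+1}|-ws^l,$$
and let $\theta$ range over $(0,\frac12]$. The two bounds assumed in (b) then hold for some $K$.

For (b), put $X_l^*=X_l$, $Y_l=Y_l^*=\min_jX_{l,j}$ and $\lambda=0$, and let $\theta$ range over $(0,\infty)$.

In both cases,
$$X_{l+1}=\lambda+\sum_iY_{l,i},\qquad X^*_{l+1}\le|\lambda|+\sum_iY^*_{l,i},$$
$$Y_l\le Y_l^*\le\min_jX^*_{l,j},\qquad e^{-\theta Y_l}\le\sum_je^{-\theta X_{l,j}}.$$
For $h\ge0$ we also have
$$E[e^{-\theta X_l^*}h(X_l^*)]\le E[e^{-\theta X_l}h(X_l^*)]\le2E[e^{-\theta X_l^*}h(X_l^*)],\tag{8}$$
and likewise for $Y_l$. In case (a) this follows from the symmetry condition. Thus $\Lambda_l=Ee^{-\theta X_l}$ satisfies
$$c\Lambda_l^s\le\Lambda_{l+1}\le(b\Lambda_l)^s,\tag{9}$$
with $c$ independent of $\theta$.

Let $\Theta$ be the set of $\theta$ for which $\Lambda_l$ is bounded in $l$. By (9), on $\Theta$ we have $\Lambda_l\le c^{-1/(s-1)}$. By Fatou's lemma, a finite supremum of $\Theta$ belongs to $\Theta$.

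*The set $\Theta$ is nonempty.* Put $t_l(D)=P(X_l^*<-D)$, which is at most $K/D$. Then $P(Y_l^*<-D)\ge\Psi(t_l(D))$. For any $\delta>0$ and large $D,K'$, we have, uniformly in $l$,
$$P(-D\le Y_l^*\le K')\ge\Psi(p)-\delta.\tag{10}$$
In case (a) this uses $P(V_l<-K')\le e^{-K'}$.

Consider the $s$ disjoint events on which one $Y^*_{l,i}$ is below $-D$, the others lie in $[-D,K']$, and $|\lambda|\le K'$. With (6), they give
$$t_{l+1}(D-sK')\ge(1+c)\,t_l(D)$$
for all $l$ and all large $D$. Iterating gives $t_l(D)\le Ce^{-cD}$. By (8), small $\theta$ belong to $\Theta$.

*Each $\theta\in\Theta$ can be increased.* Tilt the law of each of $X_l,Y_l,\lambda$ by $e^{-\theta x}$, and write $\tilde P$ for tilted probabilities. The summands of $X_{l+1}$ remain independent. Put $\tilde t_l(D)=\tilde P(X_l^*<-D)$ and $t'=\tilde P(Y_l^*<-D)$.

If $X^*_{l,1}<-D$ and all other $X_{l,j}>-D/2$, then $Y_l\le X_{l,1}+be^{-D/2}$. In case (a) this follows from (1) and (3). There are $b$ disjoint events of this kind, and $Ee^{-\theta Y_l}\le b\Lambda_l$. Hence $t'\ge(1-o(1))\tilde t_l(D)$ as $D\to\infty$, uniformly in $l$.

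By (10) and the boundedness of $\Lambda_l$, the variable $Y_l^*$ lies in a fixed compact interval with tilted probability at least some $c_0>0$. So $t'\le1-c_0$ for large $D$. By (8), we can choose $K'$ so that $\tilde P(Y_l^*>K')$ and $\tilde P(|\lambda|>K')$ are at most $\delta$.

Consider the event that at least one of $Y^*_{l,1},Y^*_{l,2}$ is below $-D$, while $|\lambda|$ and all the $Y^*_{l,i}$ are at most $K'$. For small $\delta$, its tilted probability is at least
$$(1-\delta)^{s-1}\,t'\,(2-2\delta-t')\ge(1+c_0/2)\,t'.$$
Therefore $\tilde t_{l+1}(D-sK')\ge(1+c_0/4)\tilde t_l(D)$ for large $D$, and
$$\tilde t_l(D)\le Ce^{-cD}.\tag{11}$$
By (8), slightly larger values of $\theta$ in the allowed range belong to $\Theta$.

*Conclusion in case (a).* We have $\frac12\in\Theta$. Under this tilt, the law of $U_{l+1}$ is even. So with tilted probability bounded below, every $|U_{l+1,i}|$ is $ws^l+O(1)$, the first two have opposite signs, and $\lambda=O(1)$. On this event $X^*_{l+1}\le-2ws^l+C$, which contradicts (11).

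*Conclusion in case (b).* The set $\Theta$ is unbounded and $\Lambda_l\le C$ on it, so $X_l\ge0$. Since $\Lambda_l\ge pe^{-\theta K}$ for all $l$, (9) forces $\Lambda_l\ge b^{-s/(s-1)}$. Letting $\theta\to\infty$ gives the same lower bound for $P(X_l=0)$. These probabilities evolve by $\Phi$, so none is below $p_c$. ∎

**Lemma 4.** *There are $\gamma_0>1$ and $n_0$ such that, for all $l,j\ge0$ and $r\ge1$,*
$$c\gamma_0^j\sigma_l\le\sigma_{l+j}\le C^j\sigma_l,\qquad\|V_l-m_l\|_r\le C_r\sigma_l .$$
*Among any $n_0$ consecutive large indices, there is one with $L_l\ge c\sigma_l$.*

*Proof:* We first claim that there is $n_0$ such that, whenever $L_l$ is large enough, $L_{l+j}\ge2L_l$ for some $j\le n_0$.

Otherwise there are $l_i$ with $L_{l_i}\to\infty$ and $L_{l_i+j}<2L_{l_i}$ for all $j\le i$. Put
$$X_j^{(i)}=(V_{l_i+j}-s^{j-i}a_{l_i+i})/L_{l_i}.$$
Iterating (7) backward from $j=i$ shows that the $p$-quantiles of these variables are uniformly bounded. Pass to a subsequence along which each $X_j^{(i)}$ converges in law on $(-\infty,\infty]$. By (4), Lemma 3(b) applies to the limits. So for each $j$, the $p$-quantile of $X_j^{(i)}$ tends to $0$, and $P(X_j^{(i)}<-\delta)\to0$ for every $\delta>0$. Consequently $z_j=E(X_j^{(i)})_-$ satisfies $z_0\to1$ and $z_j\le2+o(1)$.

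Consider the $N$ disjoint events on which exactly one input is below $-\delta$ and the $s-1$ minima not containing it are at most $\delta$. They give
$$z_{j+1}\ge N\Psi(p)^{s-1}(z_j-s\delta)-o(1).$$
Since $\delta$ is arbitrary, (6) contradicts $z_j\le2+o(1)$ for a large fixed $j$. This proves the claim.

Put $\bar L_l=\max_{j\le l}L_j$. By the claim and Lemma 3(a), for large $l$ some $j\in(l,l+n_0]$ has $L_j\ge2\bar L_l$. Hence $\bar L_{l+j}\ge c\gamma_0^j\bar L_l$ with $\gamma_0=2^{1/n_0}$.

*Upper tail.* The second inequality in (6) gives $q_{l+1}(p')\le q_l(p')+(s-1)a_l+C$. By (7), the difference $q_l(p')-a_l$ therefore increases by at most $C\bar L_l$ per step. So it is $O(\bar L_l)$.

Also $q_{l+1}(v)\le sq_l(u)+C_{u,v}$ whenever $v<\Phi(u)$. Finitely many applications give $q_l(v)-a_l\le C_v\bar L_l$ for each $v<1$. With $A_l=\|(V_l-a_l)_+\|_r$ and $v>p$,
$$\|(\min_jV_{l,j}-a_l)_+\|_r\le q_l(v)-a_l+(1-v)^{1/r}A_l .$$
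Taking $v$ near $1$ gives $A_{l+1}\le A_l/2+C\bar L_l$. So $A_l\le C\bar L_l$.

*Lower tail.* For i.i.d. $Z_i\ge0$ and integer $r$, expanding the power gives $E(\sum_{i\le N}Z_i)^r\le NEZ^r+N^rEZ\,EZ^{r-1}$. So $A_l'=\|(a_l-V_l)_+\|_r$ satisfies
$$A'_{l+1}\le N^{1/r}A'_l+C_r\bar L_{l+1}.$$
Once $r$ is so large that $N^{1/r}<\gamma_0$, this gives $A_l'\le C_r\bar L_l$.

Thus $\|V_l-m_l\|_r\le C_r\bar L_l$. Conversely, (4) gives $\|V_{l+1}-sm_l\|_2\le C\sigma_l$, and Chebyshev's inequality gives $L_j\le C\sigma_j$. With $j$ as above, $2\bar L_l\le L_j\le C\sigma_l$. So $\sigma_l$ and $\bar L_l$ are comparable, and all the assertions follow. ∎

An *orbit* is a sequence $(\nu_j)_{j\in\mathbb Z}$ with $\nu_{j+1}=\mathcal R\nu_j$. By (4) and Lemma 4, any sequence $l\to\infty$ has a subsequence along which the laws of $(V_{l+j}-s^jm_l)/\sigma_l$ converge, with all moments, to an orbit. We call this a *limit orbit*. After standardization, each of its laws lies in the compact set $\Omega$ of limit laws of $\hat V_l=(V_l-m_l)/\sigma_l$.

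The law $\mathcal R^n\nu$ is that of the root of a tree of sums and minima with $N^n$ i.i.d. leaves. Breaking ties at random, the root is the sum of $s^n$ *selected* leaves. By symmetry, a given leaf is selected with probability $b^{-n}$, independently of the root value. Let $x_I$ be the value of a uniformly chosen selected leaf. The next estimate is analogous to one for greedy lattice animals [20].

**Lemma 5.** *For every law $\nu$, Borel set $A$ and depth $n$,*
$$P(x_I\in A)\le C\nu(A)^{\ln s/\ln N}.$$
*There is $\gamma_1<s$ such that, if $\nu$ is log-concave or belongs to a limit orbit, then*
$$E|x_I-m(\nu)|\le C\sigma(\nu),\qquad\sigma(\mathcal R^n\nu)\le C\gamma_1^n\sigma(\nu).$$

*Proof:* We may assume $\nu(A)>0$. Let $Z_n$ be the largest number of leaves with values in $A$ in any possible selection. Let $j$ be the largest integer with $\nu(A)N^j\le1$.

If $n\le j$, then $EZ_n\le\nu(A)N^n\le s^{n-j}$. Also $\ln Ee^{Z_j}\le2$ and $Ee^{Z_{i+1}}\le(bEe^{Z_i})^s$, so $EZ_n\le Cs^{n-j}$ for $n>j$. Dividing by $s^n$ gives the first bound. The second follows because the standardized moments are uniformly bounded.

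Put $y_k=s^{-k}\sigma(\mathcal R^k\nu)$. By the fourth-moment bound, taking a minimum lowers the mean by at least $c$ standard deviations. So
$$Ex_I=s^{-n}m(\mathcal R^n\nu)\le m(\nu)-c\sum_{k<n}y_k .$$
Starting at step $k$ instead, we obtain $\sum_{i\ge k}y_i\le Cy_k$. Hence these tail sums decay geometrically. ∎

**Lemma 6.** *Every law in a limit orbit has support unbounded below and has no atoms. Every law in an orbit of log-concave laws has support $\mathbb R$.*

*Proof:* Let $X_j\sim\nu_j$, in an orbit of either kind. If one support is bounded below, translate the orbit so that all left endpoints are $0$.

There are arbitrarily large $k$ with $P(X_{-k}<c\sigma(\nu_{-k}))\le p$. For limit orbits this follows from the last assertion of Lemma 4. For log-concave laws it follows from the density bound. After $i$ steps, the probability of lying below the same number is at most the $i$th iterate of $\Phi$ at $p$. So for a fixed $i$ and $\theta=C/\sigma(\nu_{-k})$,
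$$Ee^{-\theta X_{i-k}}\le e^{-1}b^{-s/(s-1)}.$$
The upper bound in (9) now gives $Ee^{-\theta X_0}\le\exp(-s^{k-i})$. By Jensen's inequality, $EX_0\ge cs^k\sigma(\nu_{-k})$. This tends to infinity by Lemma 5, a contradiction.

The distance from the mean to the right endpoint is at least $c\sigma(\nu_j)$, and each step multiplies it by at least $s$. So it is infinite too.

Now take a limit orbit, and suppose $\nu_0(\{z\})=a>0$. Build $X_0$ from leaves with law $\nu_{-n}$. Replace one fixed leaf $x$ by an independent copy $x'$. If that leaf was selected and $x'<x$, it remains selected and the root falls by $x-x'$. Dividing by the selection probability $b^{-n}$ gives, for every $\delta>0$,
$$\nu_0\big((z-\delta,z)\big)\ge P(X_0=z,\ x_I-\delta<x'<x_I).$$

By Lemma 5, there is $K$ such that $x_I$ is within $K$ standard deviations of $m(\nu_{-n})$ with probability at least $1-a/2$. By compactness and the first part, there are $K',c'>0$ such that every law in $\Omega$ gives mass at least $c'$ to $(-K',-K)$. Since $\sigma(\nu_{-n})\to0$, we get $\nu_0((z-\delta,z))\ge ac'/2$ for every $\delta$. This is impossible. ∎

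We return to the decoder. Let $M_{l,n}(x)$ be the law of $V_{l+n}$ when one specified level-$l$ message is set to $x$. For signed measures $\alpha$, put
$$\|\alpha\|_l=\int w_l\,d|\alpha|,\qquad w_l(x)=(1+|x-m_l|/\sigma_l)^r .$$
The next lemma is where $d_c>d_v$ is used.

**Lemma 7.** *There are $r$ and $n$ such that, for all large $l$ and all $x$,*
$$\|M_{l,n}(x)-M_{l,n}(m_l)\|_{l+n}\le\tfrac12N^{-n/2}w_l(x).$$

*Proof:* Fix $\beta$ with $1/b<\beta<N^{-1/2}$, and fix $r$ with $\gamma_0^{-r}<\beta$. Let $\kappa_{l,n}$ be the supremum over $x$ of the left side divided by $w_l(x)$. It bounds the norm of the kernel $M_{l,n}$ on measures of total mass zero.

The root is $1$-Lipschitz in $x$. So by Lemma 4, for each $t\ge1$,
$$\int w_{l+n}^t\,dM_{l,n}(x)\le C_t\big(1+\gamma_0^{-nrt}w_l(x)^t\big).\tag{12}$$
Hence there are $n_1$ and $K$ such that
$$\|M_{l,n_1}(x)-M_{l,n_1}(m_l)\|_{l+n_1}\le\beta^{n_1}w_l(x)\quad\text{if }|x-m_l|>K\sigma_l.\tag{13}$$

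Now fix $n$ and let $l\to\infty$, with $|x-m_l|\le K\sigma_l$. Run the tree with the specified message at $x$ and at $m_l$, keeping all other inputs the same. Let $\xi,\xi'$ be the two root values without the root's channel LLR. Since that LLR is Gaussian, the total variation distance between the two root laws is at most $E\min(1,C|\xi-\xi'|)$.

Pass to a subsequence, and couple so that the standardized inputs converge almost surely. The rescaled tree converges to a tree of sums and minima on a limit orbit. By Lemma 6, ties have probability zero.

Suppose the specified leaf is not selected in the limit tree when its value is $-K$. Then at some check on its path, in both runs, the path message exceeds another input by an amount tending to infinity. All inputs to this check tend to $+\infty$, because $m_l/\sigma_l\to\infty$. By (3), the two outputs of the check differ by $o(1)$. Hence $\xi-\xi'\to0$.

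The selection probability is nonincreasing in the leaf value and has average $b^{-n}$. At $-K$ it is therefore at most $b^{-n}/\nu_0((-\infty,-K))$. This is at most $Cb^{-n}$, by Lemma 6 and the compactness of $\Omega$. So the limiting total variation distance is at most $Cb^{-n}$. Hölder's inequality and (12) with large $t$ then bound the limiting weighted distance by $C\beta^n$, with $C$ independent of $n$.

Together with (13), this shows that $\kappa_n=\limsup_l\kappa_{l,n}$ satisfies
$$\kappa_n\le\max(\beta^{n_1}\kappa_{n-n_1},\,C\beta^n).$$
Thus $\kappa_n\le C\beta^n$ for multiples $n$ of $n_1$. Take such an $n$ large. ∎

**Lemma 8.** *Every law in $\Omega$ has a log-concave survival function.*

*Proof:* For large $k$, let $j$ be the least integer with $s^j\ge Ak$, where $A$ is a large constant. In the tree for $V_k$, let $\mathcal F$ be generated by the channel LLRs at levels below $j$.

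*Conditional log-concavity.* Compute $\tilde V_k$ from the level-$j$ messages using $\operatorname{smin}$ in place of $\boxplus$. By Lemma 1,
$$E|V_k-\tilde V_k|\le CN^ke^{-cs^j}\to0$$
if $A$ is large. Given $\mathcal F$, the variable $\tilde V_k$ is a concave function of the remaining Gaussian LLRs. By Prékopa's theorem, its conditional survival function is log-concave.

It is therefore enough to prove that, for $|\varphi|\le1$,
$$\operatorname{Var}E[\varphi(\hat V_k)\mid\mathcal F]\to0.\tag{14}$$
Indeed, suppose $\hat V_k\to\nu\in\Omega$ along a subsequence. Since $\nu$ has no atoms, (14) makes the conditional survival functions of $(\tilde V_k-m_k)/\sigma_k$ converge in probability, at each point, to that of $\nu$.

*Contraction at level $j$.* Write $V_j=\xi+\lambda$. For bounded $h$ with $Eh(V_j)=0$, put $\bar h(\xi)=E[h(V_j)\mid\xi]$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
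$$\bar h'(\xi)^2\le\operatorname{Var}(h(V_j)\mid\xi)/(2m_\lambda).$$
By Lemma 2, $E\bar h^2\le C(s^j/j)(Eh^2-E\bar h^2)$. Hence
$$E\bar h^2\le\rho\,Eh^2,\qquad\rho=1-c(\ln k)/k.$$
This passage from a Poincaré inequality to a contraction also appears in [21].

Let $f$ be the conditional expectation of $\varphi(\hat V_k)$ given the level-$j$ messages. Let $f=\sum_Sf_S$ be its orthogonal (Hoeffding) decomposition over sets $S$ of these messages. Applying the contraction in each coordinate gives
$$\operatorname{Var}E[f\mid\mathcal F]\le\sum_{S\ne\emptyset}\rho^{|S|}\|f_S\|_2^2.\tag{15}$$
It remains to show that sets with $|S|$ much smaller than $k$ carry little weight.

*Two copies of the tree.* Take $n$ from Lemma 7. For a signed measure $\alpha$ on $\mathbb R^2$ with zero marginals, define $\|\alpha\|_l$ using the weight $w_l(x)w_l(x')$. Feed two depth-$n$ trees with $N^n$ pairs of inputs, each pair governed by $\mu_l^{\otimes2}+\alpha$. Use independent channel LLRs in the two trees.

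The pair of roots is then governed by $\mu_{l+n}^{\otimes2}+\alpha'$. Here $\alpha'$ is a polynomial in $\alpha$ and has zero marginals. Its linear part is
$$\mathcal L\alpha=N^n\!\iint\big(M_{l,n}(x)-M_{l,n}(m_l)\big)\otimes\big(M_{l,n}(x')-M_{l,n}(m_l)\big)\,\alpha(dx,dx').$$
By Lemma 7, $\|\mathcal L\alpha\|_{l+n}\le\frac14\|\alpha\|_l$.

Given inputs $x_i$, the expected weight of a root is at most $C\prod_iw_l(x_i)$. So the remaining terms have norm at most $C\|\alpha\|_l^2$ when $\|\alpha\|_l\le1$. Consequently, at all large levels, a sufficiently small $\alpha$ does not increase in norm.

*Counting ancestors.* Fix a large integer $J$. Working down from level $k$, divide the levels above $j$ into windows $[t,t+Jn]$. Call a nonempty set $S$ *unbranched* in a window if it has equally many ancestors at the two ends. We claim that in each window
$$\sum_{S\text{ unbranched}}\|f_S\|_2^2\le C4^{-J}.\tag{16}$$

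Let $g=\sum_Tg_T$ be the analogue of $f$ at level $t$. The conditional expectation of $g_T$ given level $j$ is the sum of those $f_S$ whose set of level-$t$ ancestors is $T$. So the left side of (16) is at most $\sum_T\|g_T\|_2^2$, taken over nonempty $T$ with at most one element under each node of level $t+Jn$.

Let $\alpha_0$ be the law of $(V_t,V_t)$ minus $\mu_t^{\otimes2}$. By Lemma 4, $\|\alpha_0\|_t\le C$. The quantity $\|g_T\|_2^2$ is the integral of $g(x)g(x')$ against $\alpha_0$ in the coordinates of $T$ and $\mu_t^{\otimes2}$ in the others.

Summing over the allowed $T$, together with the empty set, places the measure $\mu_{t+Jn}^{\otimes2}+\mathcal L^J\alpha_0$ at every node of level $t+Jn$. The perturbation has norm at most $C4^{-J}$, and this bound persists up to level $k$. Integrating $\varphi\otimes\varphi$ against the perturbation at level $k$ proves (16).

For large $k$ there are at least $k/(2Jn)$ windows. The number of ancestors of $S$ changes in fewer than $|S|$ of them. So a set with $1\le|S|\le k/(4Jn)$ is unbranched in at least half of the windows. Averaging (16) over the windows bounds (15) by
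$$2C4^{-J}+\rho^{k/(4Jn)}.$$
Let $k\to\infty$ and then $J\to\infty$ to obtain (14). ∎

**Lemma 9.** *Every law in a limit orbit is log-concave.*

*Proof:* Let $F_j$ be the distribution function of $\nu_j$. By Lemmas 6 and 8,
$$\nu_{j+1}=(\omega_j\nu_j)^{*s},\qquad\omega_j=b(1-F_j)^{b-1},\tag{17}$$
and each $\omega_j$ is bounded, continuous and log-concave.

For $z=(x,x')$, write $D(z)=x'-x$ and $\tau_vz=(x'-v,x+v)$. The map $\tau_v$ is an involution, and it fixes $z$ when $v=D(z)$.

Fix $\varepsilon>0$. Call a finitely supported positive measure $\nu$ *switchable* if, for every $u>0$, there is a random map preserving $\nu^{\otimes2}$ that always does one of the following:

1. It applies $\tau_v$ for some $v\in[u,u+\varepsilon]$.
2. It leaves $z$ fixed, which is allowed only if $D(z)<u$.

A measure supported in an interval of length $\varepsilon$ is switchable, by the identity map. We show that both operations in (17) preserve this property.

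*Convolution.* Given independent pairs $z_1,z_2$, apply the first measure's map to $z_1$. If it applies $\tau_v$, exchange the coordinates of $z_2$. Then $z_1+z_2$ undergoes $\tau_v$.

Otherwise, apply the second measure's map to $z_2$ with parameter $u-D(z_1)>0$. If this applies $\tau_v$, then $z_1+z_2$ undergoes $\tau_{v+D(z_1)}$. If not, then $z_1+z_2$ is fixed and $D(z_1+z_2)<u$.

Whatever happens to $z_1$, the map used on $z_2$ preserves its measure. So the product measure is preserved.

*Multiplication by a log-concave $\omega$.* Put $W(z)=\omega(x)\omega(x')$. For $D(z)>u+\varepsilon$, let $\pi(z,z^*)$ be the mass sent from $z$ to $z^*=\tau_vz$. The coordinates of $z^*$ lie between those of $z$ and have the same sum. Thus $W(z^*)\ge W(z)$. Also $D(z^*)<u+\varepsilon$.

For the weighted measure, exchange mass $W(z)\pi(z,z^*)$ between $z$ and $z^*$. This uses all the mass at $z$, and no more than is available at $z^*$. The remaining mass has $D\le u+\varepsilon$ and can stay where it is.

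*Passing to the limit.* Let $0<4h\le y-x$ and take $u=(y-x)/2$. For a switchable $\nu$, every point of $(x-h,x+h)\times(y-h,y+h)$ undergoes some $\tau_v$. Therefore
$$\nu\big((x-h,x+h)\big)\,\nu\big((y-h,y+h)\big)\le\nu\Big(\big[\tfrac{x+y}2-h-\varepsilon,\ \tfrac{x+y}2+h+\varepsilon\big]\Big)^2.\tag{18}$$
This inequality passes to weak limits.

Restrict $\nu_{-n}$ to the interval of length $\varepsilon$ centered at its mean. Apply (17) $n$ times, with the original weights. By approximation with finitely supported measures, the result satisfies (18). It is dominated by $\nu_0$.

Each step multiplies the missing mass by at most $N$. By Lemma 4, the final missing mass is at most $C_{r,\varepsilon}N^n\gamma_0^{-nr}$, which tends to $0$ if $r$ is large. So $\nu_0$ satisfies (18) for every $\varepsilon>0$.

Since $-\ln(1-F_0)$ is convex and $\nu_0$ has no atoms, $\nu_0$ has a right-continuous density $f$ with at most countably many discontinuities. Letting $\varepsilon\to0$ and then $h\to0$ gives $f(x)f(y)\le f(\frac{x+y}2)^2$ at continuity points. By right-continuity this holds everywhere. Hence $f$ is log-concave. ∎

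The last lemma concerns only the limiting recursion. It is the log-concave case of the scaling picture in [9], [10], and we include a proof for completeness. Let $\hat{\mathcal R}$ denote $\mathcal R$ followed by standardization.

**Lemma 10.** *The set $\bigcap_k\hat{\mathcal R}^k\mathcal K$ consists of a single law $\nu_*$, and $\hat{\mathcal R}\nu_*=\nu_*$.*

*Proof:* The sets are nested and compact. So their intersection is nonempty, and $\hat{\mathcal R}$ maps it into itself. It remains to prove uniqueness.

By Lemma 6 and compactness, on any fixed interval the densities in $\hat{\mathcal R}^k\mathcal K$ have a common positive lower bound for all large $k$.

*A Markov kernel for slopes.* Start from any positive log-concave density $f_0$ with bounded continuous derivative. Let $f_k$ be its iterates under $\mathcal R$, with distribution functions $F_k$. Put $g_k=bf_k(1-F_k)^{b-1}$ and $G_k=g_k^{*(s-1)}$. Given the sum $z$ of $s$ minima, one of them, $Y$, has density
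$$\pi_k(x|z)=g_k(x)G_k(z-x)/f_{k+1}(z).$$
Define $P_kh(z)=s\int h(x)\pi_k(x|z)\,dx$. For Lipschitz $h$,
$$(P_kh)'(z)=\int h'(x)H_k(z,x)\,dx,\qquad H_k(z,x)=s\,\partial_zP(Y>x\mid z).$$

By log-concavity, both $Y$ and $z-Y$ increase stochastically with $z$ [22]. Hence $0\le H_k\le s\pi_k$. Since $P_k$ fixes the identity function, $H_k$ is a Markov kernel. We verify drift and minorization conditions for it, using hats for standardized coordinates.

*Drift.* The composition of $n$ consecutive kernels $\pi$ is the density of $x_I$ given the root value $z$. It is log-concave by Prékopa's theorem. It increases stochastically with $z$ and has mean $z/s^n$. So its versions at $z$ and $z'$ can be coupled at mean distance $|z-z'|/s^n$. Averaging over $z'$ and using Lemma 5,
$$E[\,|\hat x_I|\mid z]\le C+C(\gamma_1/s)^n|\hat z|.$$
By the moment comparison for log-concave laws, the composition $H$ of $n$ consecutive kernels $H_k$ satisfies
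$$\int|\hat x|^rH(z,x)\,dx\le C_rs^n\big(1+(\gamma_1/s)^{nr}|\hat z|^r\big).$$
Choose $r$ with $s(\gamma_1/s)^r<1$. Then choose $n$ so that the right side is at most $\frac12|\hat z|^r+C$.

*Minorization.* Work in standardized coordinates, with $|\hat z|\le K$ and $k$ large. The density bounds give $\pi_k\ge c$ on $[-2,2]$ and $H_k\le s\pi_k\le Cg_k$. So half the mass of $H_k(z,\cdot)$ lies in a fixed interval, and its maximum is at least $c$.

As a function of $u=P(Y\le x\mid z)$, the kernel $H_k$ is concave. Indeed, its derivative is $-s\,\partial_z\ln\pi_k(x|z)$, which is nonincreasing in $x$. So $H_k\ge c\min(u,1-u)$, and hence $H_k\ge c'$ on $[-1,1]$. Composing gives a bound of the same kind for $H$.

We now use [23, Theorem 3.1]. Suppose a Markov kernel satisfies $H\mathcal V\le\frac12\mathcal V+C$, with $\mathcal V\ge0$. Suppose also that it dominates a fixed positive multiple of a probability measure on $\{\mathcal V\le C'\}$, for some $C'>4C$. Then it strictly contracts the seminorm
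$$\sup_{x\ne y}\frac{|\varphi(x)-\varphi(y)|}{2+\beta \mathcal V(x)+\beta \mathcal V(y)},$$
where $\beta>0$ and the contraction factor depend only on these constants.

Take $\mathcal V=|\hat x|^r$. The finitely many initial steps do not increase Lipschitz constants. So there is $\zeta<1$ such that, uniformly in $f_0$, the function $h_k=P_{k-1}\cdots P_0h$ satisfies
$$|h_k'(z)-h_k'(z')|\le C\zeta^k\operatorname{Lip}(h)\,(1+|\hat z|^r+|\hat z'|^r).\tag{19}$$

*Interpolation.* Let $X\sim\nu\in\mathcal K$, and let $Z$ be an independent standard Gaussian. Take $f_0$ to be the density of $X+tZ$. Then $\partial_tF_0=-hf_0$, where $h(z)=E[Z\mid X+tZ=z]$. Both $X$ and $tZ$ increase stochastically with their sum, so $\operatorname{Lip}(h)\le1/t$.

Differentiating the recursion gives $\partial_tF_k=-h_kf_k$. Thus each quantile $q(u)$ of $f_k$ moves with velocity $h_k(q(u))$. For $u\ne\frac12$, consider the shape ratio
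$$\varrho_u=\frac{q(u)-q(1/2)}{q(3/4)-q(1/2)} .$$
By (19) and the mean value theorem, $|\partial_t\ln|\varrho_u||\le C_u\zeta^k/t$. So $\varrho_u$ changes by $O(k\zeta^k)$ as $t$ runs from $A^{-k}$ to $A^k$, for any fixed $A>1$.

One step of $\mathcal R$ multiplies $L^1$ coupling distances by at most $N$, and standard deviations by at least some $c>0$. Take $A>N/c$. Then, after standardization, the laws at the two endpoints differ by $o(1)$ from $\hat{\mathcal R}^k\nu$ and $\hat{\mathcal R}^k\mathcal N(0,1)$, respectively.

Hence the oscillation of $\varrho_u$ on $\hat{\mathcal R}^k\mathcal K$ tends to zero. The ratios $\varrho_u$ determine a standardized law, so the intersection is a single point. ∎

**Theorem 11.** *Let $3\le d_v<d_c$. There are a standardized log-concave law $\nu_*$ and a number $\gamma$, both depending only on $(d_v,d_c)$, with*
$$1<\gamma^2<d_v-1,$$
*for which the following holds. On the AWGN channel, at every SNR above the decoding threshold, exact DE satisfies*
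$$\frac{\sigma_{l+1}}{\sigma_l}\to\gamma,\qquad\frac{V_l-m_l}{\sigma_l}\to X_1,\qquad\frac{U_{l+1}-m_l}{\sigma_l}\to\min_{j\le d_c-1}X_j .$$
*Here the $X_j$ are independent with law $\nu_*$, and the last two limits hold in distribution and with all moments. Neither limit law is Gaussian. In fact, for large $x$,*
$$cx^\eta\le-\ln P(X_1<-x)\le Cx^\eta,\qquad\eta=\frac{\ln(d_v-1)}{\ln\big((d_v-1)/\gamma\big)}\in(1,2).$$

*Proof:* By Lemma 9, every law in $\Omega$ lies in $\hat{\mathcal R}^k\mathcal K$ for all $k$. So $\Omega=\{\nu_*\}$ by Lemma 10. Put $\gamma=\sigma(\mathcal R\nu_*)$. Lemmas 1 and 4 give the three limits and $\gamma\ge\gamma_0>1$.

To bound $\gamma$ above, write each leaf with law $\nu_*$ as $T(Z)$, with $Z$ standard Gaussian and $T$ increasing. The inequality $f\ge c\min(F,1-F)$ gives $T'(z)\le C(1+|z|)$. In the depth-$n$ tree, the derivative of the root with respect to $Z_i$ is $T'(Z_i)$ if leaf $i$ is selected, and zero otherwise. By Lemma 5, the Gaussian at a uniformly chosen selected leaf has bounded second moment. So for $0\le u\le1$, the $(1+u)$th moment of this derivative is at most $Cb^{-n}$. Now (2) and (5) give $\gamma^{2n}\le Cs^n/n$. Hence $\gamma^2<s$.

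For the tail, translate $X\sim\nu_*$ so that $\mathcal R$ maps the law of $X$ to that of $\gamma X$. This is possible because $\gamma\ne s$. For $\theta\ge0$, the function $\psi(\theta)=\ln Ee^{-\theta X}$ satisfies
$$s\psi(\theta)\le\psi(\gamma\theta)\le s\psi(\theta)+s\ln b .$$
It is finite near $0$, hence for all $\theta\ge0$. It tends to infinity by Lemma 6. So $c\theta^a\le\psi(\theta)\le C\theta^a$ for large $\theta$, where $a=\ln s/\ln\gamma>2$.

Chernoff's bound gives the upper bound on the tail, with $\eta=a/(a-1)$. The Paley–Zygmund inequality gives
$$P\big(e^{-\theta X}\ge\tfrac12e^{\psi(\theta)}\big)\ge\tfrac14e^{2\psi(\theta)-\psi(2\theta)},$$
and this yields the lower bound. The lower tail of the minimum is within a factor $b$ of that of $X_1$. ∎

We can now identify the small value terms.

**Corollary 12.** *Under Assumptions 1–3, let $m^{(l)}=EU_l$ and $\Delta=-E\min_jX_j>0$. Then $\sigma_l=\gamma^{\,l+o(l)}$ and*
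$$m^{(l+1)}=(d_v-1)\,m^{(l)}-(\Delta+o(1))\,\sigma_l .$$
*For some $W>0$ depending on the degrees and the SNR,*
$$m^{(l)}=W(d_v-1)^l+\Big(\frac{\Delta}{d_v-1-\gamma}+o(1)\Big)\sigma_l .$$
*In particular, $m^{(l+1)}<(d_v-1)m^{(l)}$ for all large $l$, and $\operatorname{Var}U_l/m^{(l)}\to0$ exponentially fast.*

*Proof:* Theorem 11 gives $m^{(l+1)}=m_l-(\Delta+o(1))\sigma_l$, and $m_l=m_\lambda+sm^{(l)}$. This is the first formula. Divide it by $s^{l+1}$ and sum from $l$ to infinity to get the second. Lemma 1 gives $W>0$. Finally, $s\operatorname{Var}U_l=\sigma_l^2-2m_\lambda$. ∎

**Example 1.** For $(3,6)$-regular codes, the Gaussian approximation predicts that above $E_b/N_0=5.077$ dB the mean eventually more than doubles at each iteration [4]. Under exact DE, the ratio $m^{(l+1)}/m^{(l)}$ tends to $2$ from below at every SNR above the threshold.

For the corresponding recursion, with $s=2$ and $b=5$, the numerical work in [10, Table I] gives $\log_2\gamma\approx0.186$ and $\eta\approx1.23$. With these values, the variance is eventually multiplied by about $1.29$ per iteration, where the Gaussian approximation gives $2$. The numerical values are not proved here and are not used in the proofs.

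## IV. Conclusion

For regular codes with $3\le d_v<d_c$ on the AWGN channel, exact DE has one scaling limit throughout the region above the threshold. This bears on three ingredients of the error floor model discussed by Butler and Siegel. Their conclusion that the mean outgrows $r^l$, for every trapping-set eigenvalue $r<d_v-1$, holds without approximation. Their assumption that the variance grows no faster than the mean holds with an exponential margin. The Gaussian assumption fails, since the limit law has a heavier-than-Gaussian tail on the side of decoding errors.

We have not obtained a rate of convergence or a closed form for $\gamma$. The results also do not describe a fixed finite graph after many iterations. They do show that the variance proportional to the squared mean, which Butler and Siegel observed on the Margulis code, cannot persist under exact DE.
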